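# Constant-Gap Sum Capacity of the Fully Connected Reciprocal Two-way Gaussian Interference Channel When a Direct Link Is Strongest

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two pairs of full-duplex nodes exchange four messages in one band. Each node hears the other three through reciprocal complex gains and may adapt its input to its past outputs. We determine the sum capacity to within an absolute constant whenever the strongest of the six links joins two partners. The four cross gains enter only through their maximum and one log-determinant. A second, simpler regime completes the result for symmetric reciprocal networks at all link strengths and phases. One family of asymmetric networks, in which a cross link is strongest, remains open. The proof combines a new outer bound under full adaptation with two new adaptive schemes. Adaptation is necessary even under symmetry: at high SNR it multiplies the sum capacity by 3/2 in one family, and by at least 6/5, for all phases, in another.

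## I. Introduction

In a two-way channel, each terminal can use what it has heard to decide what to send next [1]. On a single Gaussian link this adaptation does not increase capacity [2]. The next question is what happens when two such links share a band.

Cheng and Devroye [3] modeled this situation by two interference channels running in opposite directions. Node 1 exchanges messages with node 2, and node 3 with node 4. Their model has no link between nodes 1 and 3, or between nodes 2 and 4. Radios that transmit and listen in the same band do have these links, and they change the problem. Every receiver now faces two interferers, and every pair interferes at two places through different gains. This paper studies that fully connected network.

### A. Previous work on two-way interference channels

For the symmetric model without the two extra links, [3], [4] show that non-adaptive codes come within a constant gap of the symmetric capacity. In very strong interference and in part of the weak regime, their converse lets only two nodes adapt.

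Suh, Wang and Tse [5] found unbounded gains from adaptation when the two directions differ. Suh, Cho and Tse [6] determined the region of forward and backward sum rates for the linear deterministic model that is symmetric within each direction. These works also omit the two extra links.

### B. Contributions

Let $a,b$ be the capacities of the two direct links, and $m$ that of the strongest cross link. Let $w=\log\det(\mathbf I+GG^\dagger)$, where $G$ is the matrix of cross gains. Put
$$\psi(x)=\max(a,x)+\max(b,x)-x .$$
For reciprocal gains with $\max(a,b)\ge m$, we prove that the sum capacity under full adaptation is
$$C=2\min\{\psi(m),\psi(w)\}+O(1).\tag{1}$$
The constant is absolute, and no set of phases is excluded. The converse holds for all reciprocal gains with constant 17. We do not evaluate the constant for achievability.

We also settle a regime of strong cross links, and with it every symmetric reciprocal network. Finally, we show that the conclusion of [3] does not extend to the fully connected network: non-adaptive codes can lose a fixed fraction of capacity even under symmetry.

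### C. Related work

Constant gaps are known for the one-way interference channel [7], with feedback [8], and with source or destination cooperation [9]. Fully connected full-duplex networks have been studied through their degrees of freedom [10], [11]; the in-band model of [11] is the present one with one-way messages.

Our main outer bound extends the four-message bound of [6], under reciprocity, to Gaussian noise and a full cross matrix. Our first scheme builds on Schalkwijk–Kailath coding [12] and its modulo version for noisy feedback [13]. The second uses Tomlinson–Harashima precoding [14]. Charging a bounded entropy for rounding errors is familiar from [15].

## II. Channel Model

At time $t$, node $k\in\{1,2,3,4\}$ receives
$$Y_k(t)=\sum_{j\ne k}g_{jk}X_j(t)+Z_k(t),\qquad g_{jk}=g_{kj}\in\mathbb C .$$
The gains are fixed and known to all nodes, and self-interference has been subtracted. The noises are i.i.d. $\mathcal{CN}(0,1)$, and each input has average power at most 1. The messages $M_{12},M_{21},M_{34},M_{43}$ are independent and uniform, with $M_{jk}$ sent from $j$ to $k$ at rate $R_{jk}$.

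Under *full adaptation*, $X_j(t)$ is a function of node $j$'s message and $Y_j^{t-1}$. A *non-adaptive* encoder uses the message only. Each node decodes from its outputs and its own message. The corresponding sum capacities are $C$ and $C_{\rm na}$.

The subscripts $A$ and $B$ refer to the pairs $\{1,2\}$ and $\{3,4\}$. For example, $X_A=(X_1,X_2)^T$ and $M_A=(M_{12},M_{21})$. Set
$$\alpha=g_{12},\quad\beta=g_{34},\quad G=\begin{pmatrix}g_{13}&g_{14}\\ g_{23}&g_{24}\end{pmatrix},\quad G'=\begin{pmatrix}g_{12}&g_{13}\\ g_{24}&g_{34}\end{pmatrix}.$$
The interference signals are $S_A=GX_B$ and $S_B=G^TX_A$. With $N_k=S_k+Z_k$ we have $Y_1=\alpha X_2+N_1$, and similarly at the other nodes.

Logarithms are to base 2. Let $\ell_{jk}=\log(1+|g_{jk}|^2)$ and $\ell_j=\max_{k\neq j}\ell_{jk}$. Thus $a=\ell_{12}$, $b=\ell_{34}$, and $m$ is the largest of the other four $\ell_{jk}$. Let $w'=\log\det(\mathbf I+G'G'^\dagger)$. The network is *symmetric* if $|g_{12}|=|g_{34}|$, $|g_{14}|=|g_{23}|$ and $|g_{13}|=|g_{24}|$.

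All implied constants are absolute. For a random variable, $u=O(x)$ means $\mathbb E|u|^2=O(|x|^2)$.

## III. Outer Bounds

Each node has a noisy view of both inputs of its pair:
$$\xi_1=\binom{\alpha X_1}{Y_1},\quad \xi_2=\binom{Y_2}{\alpha X_2},\quad \xi_3=\binom{\beta X_3}{Y_3},\quad \xi_4=\binom{Y_4}{\beta X_4}.$$
Reciprocity makes the views of two partners nearly agree on the signals that matter to the other pair. The following lemma expresses this, and is used in the converse and in both schemes. Let $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$.

**Lemma 1.** We have $\xi_1-\xi_2=JN_A$ and
$$G^T(\xi_1-\xi_2)=(\det G)JX_B+G^TJZ_A,\tag{2}$$
and likewise with the pairs exchanged. Moreover, there is a unitary $\Omega$ such that $Q=G^T+\Omega$ satisfies
$$\|Q^{-1}\|\le1,\qquad \|G\|,\ \|Q\|,\ \|QJG\|\le|\det Q|,\qquad w\le\log|\det Q|^2\le w+2 .$$

*Proof.* The first identity is immediate, and (2) follows from $G^TJG=(\det G)J$. Let $\sigma_1\ge\sigma_2$ be the singular values of $G$, and let $\Omega$ be a unitary polar factor of $G^T$. Then $Q$ has singular values $1+\sigma_1$ and $1+\sigma_2$, while $\|QJG\|\le\sigma_1\sigma_2+\sigma_1$. The stated bounds follow. ∎

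**Theorem 2** (Outer bound: cross determinant). For all reciprocal gains, $C\le2\psi(w)+17$.

*Proof.* Let $F=Q/\max(|\alpha|,|\det Q|)$. Give nodes 1 and 2 the same genie signal
$$\zeta(t)=\xi_1(t)+F^{-1}W(t),$$
where $W(t)\sim\mathcal{CN}(0,\mathbf I)$ is independent of everything else. For blocklength $n$, put
$$i_A=I(M_A;N^n|M_B),\qquad i_B=I(M_B;N^n|M_A).$$
By induction on $t$, $X_A(t)$ is a function of $(M_A,N_A^{t-1})$, and similarly for $B$. Hence
$$i_B=\sum_t\big[h(N_A(t)|N^{t-1},M_A)-h(Z_A)\big].\tag{3}$$

Apply Fano's inequality at nodes 1 and 2, and use $I(Y_1^n;Y_2^n|\zeta^n,M_A)\ge0$. This gives
$$\begin{aligned}n(R_{12}+R_{21}-\epsilon_n)\le{}& h(Y_1^n,\zeta^n|M_{12})+h(Y_2^n,\zeta^n|M_{21})\\&-h(Y_A^n,\zeta^n|M_A)-h(\zeta^n|M_A).\end{aligned}\tag{4}$$

For the positive terms, write $\zeta=(\zeta_1,\zeta_2)^T$. At time $t$, changes of variables with unit Jacobian give
$$\begin{aligned}h(Y_1,\zeta|X_1,\zeta^{t-1})&\le h(\zeta-\xi_1)+h(\zeta_2|\zeta^{t-1}),\\ h(Y_2,\zeta|X_2,\zeta^{t-1})&\le h(\zeta-\xi_2)+h(\zeta_1|\zeta_2,\zeta^{t-1}).\end{aligned}$$
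The second line uses that $\zeta-\xi_2$ and $X_2$ determine $\zeta_2$. So the first two terms of (4) total at most
$$n\,h(F^{-1}W)+\sum_th(\zeta(t)-\xi_2(t))+h(\zeta^n).$$

For the third term, expand by the chain rule and condition further on $(N^{t-1},W^{t-1})$. By (3),
$$h(Y_A^n,\zeta^n|M_A)\ge i_B+n\,h(Z_A)+n\,h(F^{-1}W).$$
Therefore
$$n(R_{12}+R_{21}-\epsilon_n)\le\sum_t\big[h(\zeta(t)-\xi_2(t))-h(Z_A)\big]+I(M_A;\zeta^n)-i_B.\tag{5}$$

By Lemma 1, $F(\zeta-\xi_2)=FJGX_B+FJZ_A+W$ has average total power at most 6. The sum in (5) is thus at most $n(2\log3-\log|\det F|^2)$.

Next, for a constant $\theta$ with $|\theta|\le1$,
$$F\zeta=\big[\theta N_B+F(0,N_1)^T\big]+\big[\theta(\Omega X_A-Z_B)+W\big].$$
The first bracket is a function of $N$, and the second has average total power at most 6. Hence
$$I(M_A;\zeta^n)\le I(M_A;N^n,\zeta^n|M_B)\le i_A+2n\log3 .$$
Since $-\log|\det F|^2\le2\max(a,w)-w+2$, we obtain
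$$R_{12}+R_{21}-\epsilon_n\le2\max(a,w)-w+2+4\log3+(i_A-i_B)/n .$$
Add the same inequality for pair $B$. The last terms cancel, and $4+8\log3<17$. ∎

**Remark 3.** The proof also covers the symmetric model of [3], where $g_{13}=g_{24}=0$ and the forward and backward phases are unrelated. Rotate the inputs to make the direct gains reciprocal. The matrix that replaces $G^TJG$ still has norm $\mathsf{INR}=|\det G|$, which is all that was used. Under full adaptation, the symmetric rate is therefore at most $\max(a-m,m)+17/4$. This is within 5.25 bits of the Han–Kobayashi term $\log(1+\mathsf{INR}+\mathsf{SNR}/\mathsf{INR})-1$, for which [3] needed partial adaptation.

The second bound adapts a standard argument [3], [8], [10].

**Theorem 4** (Outer bound: one cross link). For all reciprocal gains and each cross link $jk$,
$$C\le2(\ell_j+\ell_k-\ell_{jk})+10 .$$
In particular, $C\le2\psi(m)+10$.

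*Proof.* Take $jk=14$. By Fano's inequality and the chain rule,
$$\begin{aligned}n(R_{12}+R_{34}-\epsilon_n)&\le I(M_{34};Y_4^n|M_{21},M_{43})+I(M_{12};Y_2^n,Y_3^n,Y_4^n|M_{21},M_B)\\&\le\sum_t\big[h(Y_4)+h(Y_2,Y_3|Y_4,X_2,X_3,X_4)-3\log\pi e\big]\\&\le n\log\big(1+(|g_{14}|+|g_{24}|+|g_{34}|)^2\big)+n\log\Big(1+\frac{|g_{12}|^2+|g_{13}|^2}{1+|g_{14}|^2}\Big).\end{aligned}$$
This is at most $n(\ell_1+\ell_4-\ell_{14}+\log27)$. Exchanging $1\leftrightarrow4$ and $2\leftrightarrow3$ gives the same bound on $R_{21}+R_{43}$. For the strongest cross link, $\ell_j+\ell_k-\ell_{jk}=\psi(m)$. ∎

## IV. Capacity to Within a Constant Gap

**Theorem 5.** Let the gains be reciprocal.

(i) If $\max(a,b)\ge m$, then $C=2\min\{\psi(m),\psi(w)\}+O(1)$.

(ii) Suppose the strongest link is a cross link, labeled 14, and $\ell_{23}=\min(\ell_2,\ell_3)$. Then $C=2\min\{\max(\ell_2,\ell_3),w'\}+O(1)$.

In both cases the stated rate is achieved with $R_{12}=R_{21}$ and $R_{34}=R_{43}$. Every symmetric network falls under (i) or (ii).

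The last sentence holds because, in a symmetric network, a link has the same strength as the link disjoint from it. The converse for (i) is Theorems 2 and 4. The converse for (ii) is Theorem 4 for link 23, together with the cut-set bound $C\le2w'+4$ across $\{1,4\}\,|\,\{2,3\}$. Subsections A–D prove achievability.

### A. Regimes in which one pair suffices

For (ii), say $\ell_2\ge\ell_3$, and let nodes 3 and 4 act as relays. We use noisy network coding [16, Theorem 1] with Gaussian inputs and noise-level quantization. It achieves $R_{12}=R_{21}=R$ if
$$R<\log\det(\mathbf I+\tfrac12H_{\mathcal S}H_{\mathcal S}^\dagger)-|\mathcal S|$$
for every set $\mathcal S$ containing exactly one of nodes 1 and 2. Here $H_{\mathcal S}$ is the channel matrix from $\mathcal S$ to its complement. The cut $\{1,4\}\,|\,\{2,3\}$ gives $w'-O(1)$. Every other such cut contains a link of capacity at least $\ell_2$. This proves (ii).

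For (i), assume from now on that $a\le b$, so that $m\le b$. Pair $B$ alone achieves $2b$, and $\psi=b$ on $[a,b]$. So we are done if $m$ or $w$ lies in $[a,b]$. Two cases remain: $w<a$, and $m<a\le b<w$.

### B. Congruences up to bounded entropy

Let $[u]$ be the nearest Gaussian integer to $u$, with each real coordinate rounded by $x\mapsto\lfloor x+\frac12\rfloor$. For $q\in\mathbb N$, put $u\bmod q=u-q[u/q]$. Let $\mathbb A_q$ be the set of the $q^2$ residues of Gaussian integers. An *integer* random variable is one with values in $\mathbb Z[i]$.

Both schemes run for $T$ slots, with all signals zero for $t\le0$, and we let $T\to\infty$. Each node draws independent uniform symbols. Its *record* consists of its symbols and its outputs. We treat one run as a letter of a memoryless channel. Independent random outer codes then give all four nodes, simultaneously, the rates
$$\tfrac1T\,I(\text{own data};\ \text{partner's record}).$$

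All inputs will be bounded by an absolute constant. Rescaling to unit power multiplies the noise by that constant. This is harmless, because we use only $Z_k=O(1)$.

Call $u$ *negligible* if $H([u])=O(1)$. The following are negligible:

- any $u=O(1)$;
- sums and bounded multiples of negligible variables;
- any function of a negligible integer.

Now fix a sender $j$ and a slot $t$. Write $u\equiv0$ if
$$u=u'+u''+\text{(a negligible variable)},$$
where $u'$ is a function of the sender's record **before slot $t$**, and $u''$ is a function of the **whole** record of its partner. Write $u\equiv v$ if $u-v\equiv0$.

**Lemma 6.**

(a) Congruences may be added, and multiplied by bounded constants.

(b) A congruence between integers may be multiplied by any constant.

(c) If $u\equiv v+v'$, then $u\bmod q\equiv(v\bmod q)+(v'\bmod q)$. If $v=O(q)$, then $v\bmod q\equiv v$.

(d) If $\lambda k+v\equiv0$, where $k$ is an integer, $|\lambda|\ge1$ and $v=O(\lambda)$, then $k\equiv0$ and $v\equiv0$.

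*Proof.* Part (a) is clear. For (b), if $u\equiv0$ is an integer, then $u-[u']-[u'']$ is a negligible integer, and so every multiple of it is negligible. For (c), the integer $[u/q]-[v/q]-[v'/q]$ is $\equiv0$ by (a); multiply it by $q$. If $v=O(q)$, then $[v/q]$ is a negligible integer. For (d), divide by $\lambda$ to get $k\equiv0$, and then use (b). ∎

Every congruence below uses these rules a bounded number of times, with no induction on time. The constants are therefore uniform in the gains, $t$ and $T$.

**Lemma 7.** Suppose node $j$ draws a symbol $P(t)\in\mathbb A_q$ in each slot $t$. Suppose also that $P(t)\equiv0$ for sender $j$ and slot $t$, in all but $O(1)$ slots. Then this stream can carry rate $\log q^2-O(1)$ without changing the joint law of the symbols and signals.

*Proof.* Let $u',u''$ witness $P(t)\equiv0$. Node $j$ draws uniform data $D(t)\in\mathbb A_q$ and sets $P(t)=(D(t)+[u'])\bmod q$. This rule is causal, and $P(t)$ remains uniform and independent of the past. Modulo $q$, the difference $D(t)-[u'']$ equals a negligible integer. So $D(t)$ has entropy $O(1)$ given the partner's record. ∎

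Since the joint law is unchanged, the lemma applies to several streams and nodes at once.

### C. Small determinant: $w<a$

We achieve $R_{12}=R_{21}=a-w-O(1)$ and $R_{34}=R_{43}=b-O(1)$, for a total of $2\psi(w)-O(1)$. Let $\rho=\alpha/\det Q$. If $|\rho|<2$, then $a-w=O(1)$ and pair $B$ alone suffices. Assume $|\rho|\ge2$.

Nodes $j=3,4$ send $X_j(t)=P_j(t)/\beta$, with $P_j(t)\in\mathbb A_{\lfloor|\beta|\rfloor}$.

Nodes $j=1,2$ choose $X_j(1)$ uniformly from a square grid of spacing $3|\rho|^{-T}$ in the unit disc. After slot $t$, each computes
$$\nu_j=\Big[\frac{Q\xi_j}{\det Q}\Big],\qquad \phi_j=\frac{\xi_j}{\det Q}-Q^{-1}\nu_j ,$$
rounding entrywise. It then sends the $j$th entry of $\phi_j$:
$$X_j(t+1)=\rho X_j(t)-(Q^{-1}\nu_j(t))_j .\tag{6}$$
Since $\|Q\phi_j\|\le1$, we have $|X_j|\le1$.

*Pair $A$.* By (6), the sequence $\nu_j(1),\dots,\nu_j(T)$ locates $\rho^TX_j(1)$ to within distance 1, and so determines $X_j(1)$. By Lemma 1, $\nu_1(t)-\nu_2(t)=O(1)$. Hence $X_j(1)$ has entropy $O(T)$ given the partner's record. Each direction achieves $\log|\rho|^2-O(1)=a-w-O(1)$.

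*Pair $B$.* Let $\Pi=\mathrm{diag}(1,0)$. Then $X_A(t+1)=\phi_2+\Pi(\phi_1-\phi_2)$, so
$$S_B(t+1)=\frac{G^T\Pi JG}{\det Q}X_B(t)+\Big\{G^T\phi_2+\frac{G^T\Pi JZ_A}{\det Q}-G^T\Pi Q^{-1}(\nu_1-\nu_2)\Big\}.$$
In the braces, the first two terms are $O(1)$, and the third is a function of negligible integers. Thus the interference is, up to negligible terms, an echo of pair $B$'s own previous inputs. For either sender $j\in\{3,4\}$ and slot $t+1$, we get $S_B(t+1)\equiv0$, and hence $P_j(t+1)\equiv0$. Lemma 7 gives the rate $b-O(1)$.

### D. Large determinant: $m<a\le b<w$

The target is $2b+2\min(a-m,w-b)-O(1)$.

*Parameters.* Relabel within the pairs so that $g=g_{14}$ is a strongest cross gain. Put
$$c=g_{24}/g,\qquad c'=g_{13}/g,\qquad \Delta=-\det G,\qquad d=\Delta/g .$$
Then
$$\begin{aligned}S_1&=g(X_4+c'X_3),& S_2&=cS_1+dX_3,\\ S_4&=g(X_1+cX_2),& S_3&=c'S_4+dX_2.\end{aligned}\tag{7}$$

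We have $a-m\le\log|\alpha/g|^2$ and $w-b\le\log(4+|\Delta/\beta|^2)$. So pair $B$ alone suffices if $\min(|\alpha/g|,|\Delta/\beta|)<2$. Otherwise, let $\rho$ now denote the largest power of two not exceeding this minimum. Then
$$\rho|g|\le|\alpha|\le|\beta|\le|\Delta|/\rho,\qquad \rho^2\le|d|\le2|g| .\tag{8}$$
It is enough to achieve
$$R_{12}=R_{21}=2\log\rho^2-O(1),\qquad R_{34}=R_{43}=b-\log\rho^2-O(1).\tag{9}$$

Think of signals as written in base $\rho$. Pair $B$ gives up its top digit and uses it to describe the interference that it causes. Pair $A$ gains two digits. One lies at the bottom and is recovered from that description. The other first reaches pair $B$ just above the noise, and is later repeated at the top. The descriptions computed at nodes 3 and 4 differ by this repeated digit, which lets pair $B$ remove it.

We need an operator that attenuates a digit and resends the lost part later. For $0<|\theta|\le1$, let $q_\theta$ be the largest power of two not exceeding $\min(\rho,1/|\theta|)$. For an integer sequence $u$ and a delay $r\ge1$, define
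$$(\Lambda_{\theta,r}u)(\tau)=\theta u(\tau)+\frac{\rho}{q_\theta}\big(u(\tau-r)\bmod q_\theta\big).$$
By Lemma 6, if $u\equiv v+v'$ at times $\tau$ and $\tau-r$, for integer sequences, then $\Lambda_{\theta,r}u\equiv\Lambda_{\theta,r}v+\Lambda_{\theta,r}v'$ at time $\tau$.

**Lemma 8.** Let $u=O(\rho)$ be an integer sequence. If $\Lambda_{\theta,r}u\equiv0$ at times $\tau$ and $\tau+r$, then $u(\tau)\equiv0$.

*Proof.* Lemma 6(d) at the two times gives $\theta u(\tau)\equiv0$ and $u(\tau)\bmod q_\theta\equiv0$. Either $q_\theta=\rho$ or $|\theta|q_\theta>1/2$, and in both cases $u(\tau)/q_\theta\equiv0$. Hence $q_\theta[u(\tau)/q_\theta]\equiv0$. Adding the residue gives the claim. ∎

Let $\mu$ be one of $g_{24}$ and $d$ of largest modulus. Put
$$\kappa=g_{24}/\mu,\qquad\eta=d/\mu,\qquad q=q_\eta,\qquad\Lambda=\Lambda_{\eta,1}.$$
If $q>1$, then $\kappa=1$. If $q=1$, all residues of integers modulo $q$ vanish.

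Let $p\ge1$ be the largest power of two not exceeding $|\Delta|/(\rho|\beta|)$. Put
$$\Lambda'=\Lambda_{1/p,\,3},\qquad\gamma=\frac{p\beta}{\Delta},\qquad\alpha'=\alpha-\frac{g_{13}g_{24}}{\beta},\qquad\delta=\rho p\Big[\frac{\alpha'\mu}{\alpha q\rho p}\Big].$$
We have $\frac12<\rho|\gamma|\le1$. By (8), $|\alpha'-\alpha|\le|\alpha|/4$ and $\rho p\le|d|/\rho\le|\mu|/(q\rho)$. Consequently
$$\alpha\delta/\alpha'=(\mu/q)\big(1+O(1/\rho)\big).\tag{10}$$

*The scheme.* Each node estimates the interference that its own pair causes:
$$\binom{\hat S_{1,j}}{\hat S_{2,j}}=\frac{G\xi_j}{\beta}\quad(j=3,4),\qquad\binom{\hat S_{3,j}}{\hat S_{4,j}}=\frac{G^T\xi_j}{\alpha}\quad(j=1,2).$$
Nodes $j=3,4$ form the sequences
$$U_j=\big[\Lambda'[-\hat S_{2,j}]\big]\bmod\rho,\qquad V_j=\big[\Lambda'[\hat S_{1,j}]\big]\bmod\rho,\qquad\Theta_j=U_j+\kappa V_j .$$
Node 1 forms $\Gamma=[-(\rho\alpha/\Delta)\hat S_{4,1}]\bmod q$. Note that $|\rho\alpha/\Delta|\le1$.

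In each slot, nodes $j=1,2$ draw $K_j,P_j\in\mathbb A_\rho$, and nodes $j=3,4$ draw $P_j\in\mathbb A_{\lfloor|\beta|/\rho\rfloor}$. The inputs are
$$\begin{aligned}
X_1(t)&=\gamma K_1(t-2)+\frac{K_1(t)}g+\frac{c\rho}{qd}\big(K_1(t-1)\bmod q\big)+\frac{\delta\,\Gamma(t-1)+P_1(t)}{\alpha'},\\
X_2(t)&=\gamma K_2(t-2)+\frac{(\Lambda K_2)(t)}{d}+\frac{P_2(t)}{\alpha'},\\
X_3(t)&=\frac{\Theta_3(t-1)}{\rho}+\frac{P_3(t)}\beta,\\
X_4(t)&=-\frac{(c'\Theta_4+\Lambda V_4)(t-1)}{\rho}+\frac{P_4(t)}\beta .
\end{aligned}$$
These rules are causal. By (8) and (10), the first term in each line is bounded, and all other terms are bounded by $O(1/\rho)$.

*Three facts.* First, the interference at any node is $O(g)$, and both direct gains have modulus at least $\rho|g|$. Each node therefore sees its partner's input to precision $O(1/\rho)$. For the sender $j$,
$$\rho X_j(\tau)\equiv0\quad\text{for all }\tau.\tag{11}$$

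Second, (2) gives, up to $O(1)$ terms,
$$\hat S_{2,3}-\hat S_{2,4}=-\frac\Delta\beta X_1,\quad \hat S_{1,3}-\hat S_{1,4}=\frac\Delta\beta X_2,\quad \hat S_{4,1}-\hat S_{4,2}=-\frac\Delta\alpha X_3 .\tag{12}$$

Third, if $(\Delta/\beta)X_A(\tau-3)\equiv0$, then
$$(U_3-U_4)(\tau)\equiv K_1(\tau-2),\qquad(V_3-V_4)(\tau)\equiv K_2(\tau-2).\tag{13}$$
Indeed, by (12) and the hypothesis, the delayed terms in $\Lambda'$ at nodes 3 and 4 are congruent. The undelayed terms differ by $X_i(\tau)/\gamma+O(1)=K_i(\tau-2)+O(1)$, where $i=1$ for $U$ and $i=2$ for $V$. Now apply Lemma 6(c).

We verify the hypothesis of Lemma 7 for each sender, at a slot $t$ away from the ends of the run.

*Senders 3 and 4.* Put $E=K_1+\kappa K_2$ and $L=(K_1\bmod q)+(K_2\bmod q)$. By (7) and (8),
$$\begin{aligned}dX_2(\tau)&=d\gamma K_2(\tau-2)+(\Lambda K_2)(\tau)+O(1),\\ S_4(\tau)&=g\gamma(K_1+cK_2)(\tau-2)+\frac{g\delta}{\alpha'}\Gamma(\tau-1)+\frac{\kappa\rho}{q\eta}L(\tau-1)+E(\tau)+O(1).\end{aligned}\tag{14}$$

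For every $\tau<t$ we deduce the following, in order.

1. All four $S_k(\tau)$ are $\equiv0$, since up to noise they are linear in $X_B(\tau)$ and $Y_B(\tau)$.
2. By (7), $dX_A(\tau)\equiv0$. Since $|d|\ge\rho$ and $|d|\ge|\Delta/\beta|$, also $K_1(\tau-2)\equiv K_2(\tau-2)\equiv0$ and $(\Delta/\beta)X_A(\tau)\equiv0$.
3. We have $\Gamma(\tau)\equiv0$, since $\hat S_{4,1}=S_4+g_{24}N_1/\alpha$.
4. The first line of (14) gives $(\Lambda K_2)(\tau)\equiv0$.
5. The second line gives $E(\tau)\equiv0$. For $q=1$ this holds because $L=0$. For $q>1$ use Lemma 6(d), as $|\rho/(q\eta)|\ge\rho$. In either case $L(\tau)\equiv0$, by Lemma 6(c) when $q>1$.

By step 4 and Lemma 8, $K_2(t-2)\equiv0$. Step 5 then gives $K_1(t-2)\equiv0$. Substituting in (14) and (7) at time $t$ yields
$$S_4(t)\equiv E(t),\qquad S_3(t)\equiv c'E(t)+(\Lambda K_2)(t).$$
By step 2, (13) holds for all $\tau\le t+2$. Therefore
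$$\begin{aligned}S_4(t)&\equiv\Theta_3(t+2)-\Theta_4(t+2),\\ S_3(t)&\equiv(c'\Theta_3+\Lambda V_3)(t+2)-(c'\Theta_4+\Lambda V_4)(t+2).\end{aligned}$$

Use the first line if the sender is 3, and the second if it is 4. One term on the right is a function of the receiver's record, and the other is $\equiv0$ by (11). So the receiver's interference at time $t$ is $\equiv0$, and $\beta X_j(t)\equiv0$. The first term of $X_j(t)$ depends only on the sender's past. Hence $P_j(t)\equiv0$.

*Sender 2.* By (11), $K_2\equiv0$ at all times, so $\alpha'X_2\equiv P_2$. Since $\rho\Delta/(\alpha'\beta)=O(1)$, we have $(\Delta/\beta)X_A\equiv0$ at all times. Node 1 knows $K_1$, so (13) gives $U_3\equiv U_4$ and $V_3\equiv V_4$ at all times. By (7) and (8),
$$0\equiv(\rho/g)Y_1(\tau+1)\equiv-(\Lambda V_4)(\tau),$$
and Lemma 8 gives $V_4\equiv0$.

On the other hand,
$$\hat S_{1,4}=S_1+g_{13}N_4/\beta\equiv-\alpha'X_2\equiv-P_2 .$$
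So $V_4\equiv\Lambda'(-P_2)$. A second application of Lemma 8 gives $P_2(t)\equiv0$.

*Sender 1.* By (11), $K_1\equiv0$ at all times. Since $\hat S_{2,3}=S_2+g_{24}N_3/\beta$,
$$-\hat S_{2,3}(\tau)\equiv\alpha'X_1(\tau)\equiv\delta\,\Gamma(\tau-1)+P_1(\tau).\tag{15}$$
Because $\delta\in\rho p\,\mathbb Z[i]$, the term $\delta\Gamma$ disappears on applying $\Lambda'$ and reducing modulo $\rho$. Thus
$$U_3\equiv\Lambda'P_1\quad\text{at all times}.\tag{16}$$
Node 2 knows $\hat S_{4,2}$, so (12) gives
$$\Gamma(\tau)\equiv\Theta_3(\tau-1)\bmod q\quad\text{for all }\tau.\tag{17}$$

Before slot $t$, all four $S_k$ are $\equiv0$, being linear in $X_A$ and $Y_A$ up to noise. So are $\hat S_{1,3}$ and $\hat S_{2,3}$, and hence $\Theta_3$. By (17), $\Gamma(\tau)\equiv0$ for $\tau\le t$. By (15), $(\Delta/\beta)X_A(\tau)\equiv0$ for $\tau\le t+1$. By (13), $U_3\equiv U_4$ and $V_3\equiv V_4$ at all times up to $t+4$.

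For $\tau\le t+4$, equations (7), (8), (10) and (15) now give
$$\begin{aligned}0\equiv\frac\rho\mu Y_2(\tau+1)&\equiv\frac\rho q\Gamma(\tau)-\kappa(\Lambda V_3)(\tau)+\eta\,\Theta_3(\tau)\\&=\eta U_3(\tau)+\frac\rho q\Big(\Gamma(\tau)-\kappa\big(V_3(\tau-1)\bmod q\big)\Big)\\&\equiv(\Lambda U_3)(\tau).\end{aligned}$$
The last step is trivial for $q=1$. For $q>1$ it follows from $\kappa=1$, (17) and Lemma 6(b),(c).

Lemma 8 gives $U_3(t)\equiv U_3(t+3)\equiv0$. By (16) and Lemma 8 again, $P_1(t)\equiv0$.

Lemma 7 thus applies to all six streams $K_1,K_2,P_1,\dots,P_4$ and yields (9). This completes the proof of Theorem 5. ∎

**Table I.** Sum capacity under full adaptation, for reciprocal gains. The first three rows take $a\le b$.

| Regime | $C/2$, up to $O(1)$ | Scheme |
|---|---|---|
| $a\le m\le b$, or $m<a\le w\le b$ | $b$ | One pair |
| $w<a$ | $a+b-w$ | Subsection C |
| $m<a\le b<w$ | $\min(a+b-m,\,w)$ | Subsection D |
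| Link 14 strongest, $\ell_{23}=\min(\ell_2,\ell_3)$ | $\min\{\max(\ell_2,\ell_3),w'\}$ | One pair, two relays |

### E. Adaptation is necessary

**Theorem 9.** Let $s\ge2$, and consider the following symmetric reciprocal networks.

(a) If $|\alpha|=|\beta|=s$ and all four cross gains equal $\sqrt s$, then
$$C=6\log s+O(1),\qquad C_{\rm na}=4\log s+O(1).$$

(b) If $|\alpha|^2=|\beta|^2=s^3$, $|g_{14}|^2=|g_{23}|^2=s^2$ and $|g_{13}|^2=|g_{24}|^2=s$, then for all phases
$$C=8\log s+O(1),\qquad C_{\rm na}\le\tfrac{20}3\log s+O(1).$$

*Proof.* The values of $C$ follow from (1). In a non-adaptive code, the four input sequences are independent. Put
$$\mathcal J(u)=\tfrac1nh(u^n+Z^n)-\log\pi e ,$$
where $Z^n$ is independent unit noise. Adding an independent signal does not decrease $\mathcal J$. If $u=\lambda v+v'$, where $|\lambda|\ge1$ and $v'$ has average power $O(|\lambda|^2)$, then
$$\mathcal J(u)\le\mathcal J(v)+\log|\lambda|^2+O(1).\tag{18}$$
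This follows from $h(u+Z)\le h(v+Z')+h(v'+Z-\lambda Z')-h(Z')$, with $Z'$ another independent noise sequence. Fano's inequality gives
$$R_{12}-\epsilon_n\le\mathcal J(\alpha X_1+S_2)-\mathcal J(S_2)\le\mathcal J(\alpha X_1),\tag{19}$$
and similarly for the other rates.

(a) Here $S_1=S_2$ and $S_3=S_4$. Apply (18) with $v=\sqrt s\,X_j$. Each of $R_{12},R_{21}$ is then at most $\log s+\mathcal J(S_3)-\mathcal J(S_1)+O(1)$. For $R_{34},R_{43}$ the two $\mathcal J$ terms are exchanged. The sum is at most $4\log s+O(1)$, which one pair alone achieves.

(b) Let $x_j=\mathcal J(\sqrt s\,X_j)$ and $y=\sum_k\mathcal J(S_k)$. By the chain rule,
$$\mathcal J(S_4)=\tfrac1nI(X_1^n;N_4^n)+x_2 .$$
The signal $(\sqrt s/g_{14})N_4$ differs from $\sqrt s\,X_1$ by a term of average power at most 2. Hence $I(X_1^n;\sqrt s\,X_1^n+Z'^n|N_4^n)\le n\log3$, and $\mathcal J(S_4)\ge x_1+x_2-\log3$. Summing the four such bounds gives $y\ge2\sum_jx_j-O(1)$.

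Let $R$ be the sum rate. The first bound in (19), with (18), gives
$$R\le8\log s+\sum_jx_j-y+O(1)\le8\log s-y/2+O(1).$$
For the second, $\mathcal J(\alpha X_1)\le\mathcal J(g_{14}X_1)+\log s+O(1)$ and $\mathcal J(g_{14}X_1)\le\mathcal J(S_4)$. Summing over the nodes gives
$$R\le4\log s+y+O(1).$$
Eliminating $y$ yields $3R\le20\log s+O(1)$. ∎

## V. Conclusion

We have determined, to within an absolute constant, the sum capacity of two fully adaptive pairs over a fully connected reciprocal Gaussian network whenever a direct link is strongest, and for every symmetric network. Without the links 13 and 24, non-adaptive codes nearly achieve the symmetric capacity in the regimes of [3] and Remark 3. With these links, they can lose a third of the sum capacity.

One family of reciprocal networks is not settled here. In it the strongest link is a cross link, and each of the two remaining nodes hears an end of that link more strongly than it hears the other remaining node. Theorems 2 and 4 hold there, but we do not claim that they are tight. The full four-rate region and non-reciprocal gains are also not treated.
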